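# Adaptive Greedy Algorithms with Learned Priorities Have Near-Linear Pseudo-Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms repeatedly select the object with the best score, where a score combines a quantity maintained by the algorithm with a per-object priority learned from data. A* search with a learned heuristic is the standard example. The maintained quantities can depend on the entire history of the execution, and so the known sample complexity bounds are at least quadratic in the number $n$ of objects. For A*, Sakaue and Oki placed the pseudo-dimension between $\Omega(n)$ and $O(n^2\log n)$.

We prove that every algorithm of this form that selects each object at most once has pseudo-dimension $O(n\log^6 n)$, however its scores evolve. With up to $r$ selections per object, the worst-case pseudo-dimension is $\tilde\Theta(rn)$. In particular, we close the gap for A* without reopening up to logarithmic factors, and we raise its lower bound to $\Omega(n\log^2 n)$. The upper bound is an entropy argument related to lower bounds for two-query locally decodable codes.

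## 1 Introduction

Greedy algorithms have long memories. The distance label of a vertex in a graph search depends on which vertices were expanded earlier, and in what order. The marginal value of a set in a covering problem depends on all the sets already chosen. Each step is simple, but one object can have exponentially many possible scores.

This memory matters when the algorithm is tuned from data. Suppose we attach a real-valued priority to each of $n$ objects, add it to that object's score, and choose the priorities that perform best on a sample of instances. How many instances are needed before the results can be trusted?

In the framework of Gupta and Roughgarden [8], one answers such a question by counting the distinct executions on a fixed sample, which bounds the pseudo-dimension. Their bound for single-parameter greedy heuristics is logarithmic in the number of values that an object's attributes can take. Later general theorems [3, 4] charge each parameter the logarithm of the number of comparisons that could arise. With $n$ parameters and exponentially many possible comparisons, these bounds are at least quadratic. Sakaue and Oki [16] met this obstacle for A*. They proved bounds of $\Omega(n)$ and $O(n^2\log n)$, with or without reopening, and obtained a near-linear upper bound only for small integer edge weights.

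This paper shows that memory costs only logarithmic factors, provided that selecting an object uses it up. Every such algorithm has pseudo-dimension $O(n\log^6 n)$ (Theorem 3.9). The result applies to A* without reopening on arbitrary graphs with real weights. Some extra logarithmic factor is necessary: this version of A* has pseudo-dimension $\Omega(n\log^2 n)$ (Theorem 4.3), which exceeds the $O(n\log n)$ bound for polynomially bounded integer weights. We do not determine the exact power of the logarithm.

Here is the intuition. An execution can read many bits of a number encoded in the priorities, but only by spending many objects. The same number must then be visible in the priority differences of many disjoint pairs. A two-query locally decodable code has this kind of redundancy, and such codes hold very little information. We use the von Neumann entropy method that Kerenidis and de Wolf [10], building on Nayak [15], developed for these codes. Most of the work lies in handling adaptive comparisons and arbitrarily correlated executions.

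**Paper Organization.** Section 2 describes three settings covered by our results. Section 3 defines the model and proves the upper bound. Section 4, which does not use that proof, gives the lower bounds. Section 5 lists some remaining questions.

## 2 Motivating Scenarios

### 2.1 Example #1: Learned Heuristics for A*

An instance is a directed graph on a fixed set of $n$ vertices, with nonnegative edge weights, a start vertex, and a fixed goal vertex [16]. A heuristic is a vector $h\in\mathbb R^n$.

The A* algorithm [9] maintains a set of *open* vertices with labels $g_v$. Initially only the start is open, with label $0$. Each step selects the open vertex $v$ that minimizes $g_v+h_v$, breaking ties by a fixed order. If $v$ is the goal, the algorithm returns the path found to it. Otherwise it *expands* $v$: it closes $v$ and offers each out-neighbor $u$ the label $g_v+w_{vu}$. An unseen vertex accepts the offer and becomes open. An open vertex accepts if its label improves.

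If closed vertices also accept improvements and reopen, the search can take exponential time [13]. A common remedy is to let closed vertices ignore all offers (e.g., [18]). This is *A\* without reopening*. It takes at most $n$ steps, but a label can still be the length of any of exponentially many paths.

### 2.2 Example #2: Greedy Selection with Learned Weights

Greedy algorithms for set cover and submodular maximization add the element with the largest marginal gain. Orthogonal matching pursuit adds the dictionary atom most correlated with the current residual. When the same elements recur across instances, one can learn a weight $\theta_v>0$ for each and select by $\theta_v\cdot\mathrm{gain}(v)$. The gain depends on the set already chosen, so counting possible comparisons gives a pseudo-dimension bound of $O(n^2)$.

### 2.3 Example #3: Deferred-Acceptance Auctions

A deferred-acceptance auction [14] repeatedly rejects the active bidder with the highest positive score. A score may depend on the bidder's own bid and on the identities and bids of everyone already rejected. A designer can multiply the scores by bidder-specific weights, tuned on simulated instances to improve the welfare of the final allocation.

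## 3 PAC Learning the Priorities of a Greedy Algorithm

Section 3.1 gives the model, and Section 3.2 collects the standard results that we use. Section 3.3 proves the main theorem, and Section 3.4 applies it to the examples above.

### 3.1 The Basic Model

The model has four parts.

1. A set $[n]$ of objects, with $n\ge2$.
2. An unknown distribution $\mathcal D$ over problem instances.
3. An algorithm $A_h$ for each *priority vector* $h\in\mathbb R^n$.
4. A performance measure $\mathrm{cost}(A_h,x)\in[0,1]$.

Given samples from $\mathcal D$, the learner seeks a vector whose expected cost is within $\epsilon$ of the best possible.

**Definition 3.1 (Greedy Families).** A *selection tree* is a finite rooted tree. Each internal node has a nonempty set $O\subseteq[n]$ of candidates, real offsets $(c_v)_{v\in O}$, a tie-breaking order on $O$, and one child per candidate. A vector $h$ determines a walk from the root: at each node, select the candidate minimizing $c_v+h_v$ and move to its child. The leaf reached is the *execution* of $h$.

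The tree is *$r$-bounded* if no object is selected more than $r$ times on any root-to-leaf path. The family $\{A_h\}$ is an *$r$-bounded greedy family* if every instance $x$ has an $r$-bounded selection tree such that $\mathrm{cost}(A_h,x)$ depends only on $x$ and the execution of $h$.

The candidates, offsets and stopping rule may depend arbitrarily on the instance and the earlier selections. They need not be monotone, bounded, or efficiently computable.

### 3.2 Pseudo-Dimension and Entropy

Instances $x_1,\dots,x_N$ are *shattered* if there are thresholds $t_1,\dots,t_N$ such that the vectors $(\mathbf 1[\mathrm{cost}(A_h,x_i)>t_i])_{i\le N}$ take all $2^N$ values as $h$ varies. The *pseudo-dimension* is the largest such $N$.

**Fact 3.2 (Uniform Convergence [2, 11]).** Suppose the pseudo-dimension is $d$. With probability at least $1-\delta$, a sample of size $O(\epsilon^{-2}(d+\ln(1/\delta)))$ estimates the expected costs of all $A_h$ simultaneously to within $\epsilon$. In that event, any minimizer of the empirical cost is $2\epsilon$-optimal.

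We write $H$ for Shannon entropy and $I$ for mutual information, both in nats. All random variables in the proof take finitely many values. We say that $Q'$ *refines* $Q$ if $Q$ is a function of $Q'$.

For positive definite matrices $A,B$ of equal trace, let
$$D(A\|B)=\operatorname{tr}A(\ln A-\ln B).$$
This quantity cannot increase under a completely positive trace-preserving map [12]. We need two special cases.

**Fact 3.3 (Monotonicity of Relative Entropy [12]).**

(a) If $(f_k)$ is an orthonormal basis, $a_k=f_k^TAf_k$, and $b_k=f_k^TBf_k$, then $D(A\|B)\ge\sum_k a_k\ln(a_k/b_k)$.

(b) If $G(\omega)$ is positive definite with trace $p$ for each $\omega$ in a finite set, then for all distributions $\nu,\mu$ on that set,
$$D(\mathbf E_\nu G\,\|\,\mathbf E_\mu G)\le p\,\mathrm{KL}(\nu\|\mu).$$

By a *correlation matrix* we mean a real positive definite matrix with unit diagonal. For $e=\{u,v\}$ we write $A_e=A_{uv}$. For $p\times p$ correlation matrices $A,B$ and any matching $M$ on $[p]$,
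$$D(A\|B)\ \ge\ \sum_{e\in M}(A_e-B_e)^2. \tag{1}$$

To see this, start with the standard basis, replace each matched pair of basis vectors by their normalized sum and difference, and apply Fact 3.3(a). Unmatched coordinates contribute zero. An edge $e$ contributes twice the KL divergence between Bernoulli distributions with means $(1+A_e)/2$ and $(1+B_e)/2$. By Pinsker's inequality, this is at least $(A_e-B_e)^2$.

### 3.3 Counting Executions

Fix $N$ selection trees, each $r$-bounded, and let $Y_i(h)$ be the execution of $h$ in the $i$th tree. Let $\Omega\subset\mathbb R^n$ contain exactly one representative for each attainable tuple $(Y_1(h),\dots,Y_N(h))$. Our goal is to bound $|\Omega|$.

A distribution $\mu$ on $\Omega$ makes $h$ and the $Y_i$ random variables. Define
$$F(\mu)=\sum_{i=1}^N H(Y_i).$$

#### 3.3.1 Reducing to Weakly Dependent Executions

**Definition 3.4.** For $\alpha\in(0,1]$, the distribution $\mu$ is *$\alpha$-independent* if every random variable $Q$ jointly distributed with $h\sim\mu$ satisfies
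$$\alpha\sum_{i=1}^N I(Y_i;Q)\le I(h;Q).$$

Independent executions satisfy this with $\alpha=1$, and arbitrary executions satisfy it with $\alpha=1/N$. The condition is an averaged form of the entropy inequalities studied in [1, 6]. We obtain it by optimizing an entropy functional, a device also used in additive combinatorics [7].

**Lemma 3.5.** Suppose that $\alpha F(\mu)\le B$ for every $\alpha\in(0,1]$ and every $\alpha$-independent $\mu$. Then
$$\ln|\Omega|\le B\lceil\log_2N\rceil+rn\ln n.$$

*Proof.* Let $\phi(\alpha)=\max_\mu\,[H(\mu)-\alpha F(\mu)]$, and let $\mu_\alpha$ attain the maximum. Let $Q$ be jointly distributed with $h\sim\mu_\alpha$. Each conditional distribution of $h$ given $Q$ competes in the maximization. Averaging over $Q$ gives
$$H(h\mid Q)-\alpha\sum_iH(Y_i\mid Q)\ \le\ H(h)-\alpha\sum_iH(Y_i).$$
This says that $\mu_\alpha$ is $\alpha$-independent. Hence, for $\alpha\le1/2$,
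$$\phi(\alpha)=\big[H(\mu_\alpha)-2\alpha F(\mu_\alpha)\big]+\alpha F(\mu_\alpha)\le\phi(2\alpha)+B.$$

The executions together determine $h\in\Omega$, so subadditivity of entropy gives $\phi(1)\le0$. For $\alpha=2^{-\lceil\log_2N\rceil}\le1/N$, it follows that $\phi(\alpha)\le B\lceil\log_2N\rceil$.

Finally, let $\mu$ be uniform on $\Omega$. Each tree has at most $n^{rn}$ leaves, so $\alpha F(\mu)\le rn\ln n$. The lemma follows from $\ln|\Omega|\le\phi(\alpha)+\alpha F(\mu)$. ∎

#### 3.3.2 Describing an Execution by Its Upsets

Fix $\mu$. For candidates $u\neq v$ at a node, consider the set of priority vectors for which $v$ beats $u$ under that node's offsets and tie-breaking order. This set has the form
$$\{h:h_u-h_v>c\}\qquad\text{or}\qquad\{h:h_u-h_v\ge c\}. \tag{2}$$
Call a win of $v$ over $u$ at this node an *upset* if the set has $\mu$-probability at most $1/2$. The probability is not conditioned on reaching the node.

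For each leaf $y$ of tree $i$, form a directed graph on $[n]$. It contains the edge $(u,v)$ if, at some node on the path to $y$, the object $v$ is selected and its win over the candidate $u$ is an upset. Fix a maximal set $M_i(y)$ of vertex-disjoint edges of this graph, and let
$$K(\mu)=\sum_{i=1}^N\mathbf E\,|M_i(Y_i)|.$$
The next lemma is where the limit on repeated selections matters.

**Lemma 3.6.** $F(\mu)\le4rK(\mu)\ln(2rn^2N)+1$.

*Proof.* Fix a tree $i$ and a leaf $y$. Let $C$ be the set of endpoints of $M_i(y)$. By maximality, $C$ meets every edge of the upset graph. Encode $y$ by
$$S(y)=\{(0,v):v\in C\}\ \cup\ \{(t,v):v\in C\text{ is selected at step }t\}.$$
This set has at most $4r|M_i(y)|$ elements, from a universe of size $u_0=(rn+1)n\le2rn^2$.

We claim that $S(y)$ determines $y$. It determines $C$, and we reconstruct the path from the root. At step $t$, if $S(y)$ contains a pair $(t,v)$, then $v$ is selected. Otherwise the selected object $v$ lies outside $C$. None of its wins over candidates outside $C$ is an upset, so it beats each of them with $\mu$-probability greater than $1/2$. At most one candidate outside $C$ has this property, and so $v$ is determined.

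Now compare the law of $S(Y_i)$ with the distribution that gives each subset $S$ of the universe probability $\theta^{|S|}/(1+\theta)^{u_0}$, where $\theta=1/(Nu_0)$. Gibbs' inequality yields
$$H(Y_i)=H(S(Y_i))\le\mathbf E|S(Y_i)|\cdot\ln(Nu_0)+1/N.$$
Summing over $i$ proves the lemma. ∎

#### 3.3.3 Weakly Dependent Executions Have Few Disjoint Upsets

The following lemma is the core of the proof. It limits how well weakly dependent variables can predict disjoint entries of a random correlation matrix.

We reveal information about the matrix in stages, halving the price of information at each stage. Each stage solves a problem of information-bottleneck type [17]. Building a chain from penalized optima is in the spirit of van Handel's interpolation method [19].

**Lemma 3.7.** Let $\mu$ be $\alpha$-independent. Let $G=G(h)$ be a $p\times p$ correlation matrix with mean $\bar G$, where $p\ge2$. For each $i$ and each leaf $y$, let $M'_i(y)$ be a matching on $[p]$. Set $K'=\sum_i\mathbf E|M'_i(Y_i)|$ and $J=\lceil\log_2p\rceil$. Then
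$$\sum_i\mathbf E\sum_{e\in M'_i(Y_i)}(G-\bar G)_e\ \le\ \sqrt{\frac{K'(J+1)\,(4p\ln p+H(G))}{\alpha}},$$
where $H(G)$ is the Shannon entropy of the random variable $G$.

*Proof.* For $Q$ jointly distributed with $h$, define
$$G_Q=\mathbf E[G\mid Q],\qquad\Psi(Q)=\mathbf E\operatorname{tr}(G_Q\ln G_Q).$$
The eigenvalues of $G_Q$ are positive and sum to $p$, so $0\le\Psi(Q)\le p\ln p$.

If $Q'$ refines $Q$, then $\mathbf E[G_{Q'}\mid Q]=G_Q$, and hence $\Psi(Q')-\Psi(Q)=\mathbf E\,D(G_{Q'}\|G_Q)$. By (1), every matching $M$ determined by $Q'$ satisfies
$$\mathbf E\sum_{e\in M}(G_{Q'}-G_Q)_e^2\le\Psi(Q')-\Psi(Q). \tag{3}$$

**The chain.** Let $\lambda_j=p2^{-j}$, and let $Q_0$ be constant. For $j=1,\dots,J$, choose $Q_j$ to maximize
$$\Psi(Q)-\lambda_jI(h;Q)$$
over all refinements $Q$ of $Q_{j-1}$, allowing additional randomness.

A maximizer exists. Up to an additive constant, the objective is the average of a continuous function of the posterior distribution of $h$. A refinement splits each current posterior into a mixture. By Carathéodory's theorem and compactness, some finite mixture is optimal.

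Finally, set $Q_{J+1}=(Q_J,G)$, and write $I_j=I(h;Q_j)$.

The chain has two properties. First, for $0\le j\le J$ and every further random variable $W$,
$$\Psi(Q_j,W)-\Psi(Q_j)\le\lambda_jI(h;W\mid Q_j). \tag{4}$$
For $j\ge1$, this holds because $(Q_j,W)$ competes with $Q_j$. For $j=0$, it is Fact 3.3(b), averaged over $W$.

Second, $Q_{j-1}$ also competes with $Q_j$, so $\lambda_j(I_j-I_{j-1})\le\Psi(Q_j)-\Psi(Q_{j-1})$ for $1\le j\le J$. Since $I_0=0$, $\lambda_J\le1$, and $I_{J+1}-I_J\le H(G)$,
$$
\begin{aligned}
\sum_{j=0}^J\lambda_jI_{j+1}
&=\sum_{k=1}^{J+1}(I_k-I_{k-1})\sum_{j=k-1}^J\lambda_j\\
&\le4\sum_{k=1}^J\lambda_k(I_k-I_{k-1})+H(G)\ \le\ 4p\ln p+H(G).
\end{aligned}\tag{5}
$$

**One link.** We have $G_{Q_0}=\bar G$ and $G_{Q_{J+1}}=G$. The quantity to be bounded is therefore $\sum_i\sum_{j=0}^JT_{ij}$, where
$$T_{ij}=\mathbf E\sum_{e\in M'_i(Y_i)}(G_{Q_{j+1}}-G_{Q_j})_e.$$

Fix $i$ and $j$. Given $Q_{j+1}$, draw $W$ from the conditional law of $Y_i$, conditionally independently of $h$. The pairs $(W,Q_{j+1})$ and $(Y_i,Q_{j+1})$ have the same law, so we may replace $Y_i$ by $W$ in $T_{ij}$. Conditional independence gives
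$$\mathbf E[G_{Q_{j+1}}\mid Q_j,W]=G_{(Q_j,W)}.$$
Consequently,
$$T_{ij}=\mathbf E\sum_{e\in M'_i(W)}(G_{(Q_j,W)}-G_{Q_j})_e
\le\sqrt{\mathbf E|M'_i(Y_i)|\cdot\lambda_jI(h;W\mid Q_j)},$$
by Cauchy–Schwarz, (3), and (4). Data processing and the fact that $Q_{j+1}$ refines $Q_j$ give
$$I(h;W\mid Q_j)\le I(Q_{j+1};W\mid Q_j)=I(Q_{j+1};Y_i\mid Q_j)\le I(Q_{j+1};Y_i).$$

**Summing the links.** By $\alpha$-independence, $\sum_iI(Q_{j+1};Y_i)\le I_{j+1}/\alpha$. Applying Cauchy–Schwarz over the pairs $(i,j)$ gives
$$\sum_{i,j}T_{ij}\le\sqrt{(J+1)K'\cdot\frac1\alpha\sum_{j=0}^J\lambda_jI_{j+1}}.$$
The lemma now follows from (5). ∎

To apply the lemma, we must express upsets as entries of a correlation matrix. Their thresholds in (2) are unrelated to one another. We remove this difficulty by comparing $h$ with a second sample from $\mu$.

**Lemma 3.8.** If $\mu$ is $\alpha$-independent, then $\alpha K(\mu)=O(n\log^4n)$.

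*Proof.* Write $K=K(\mu)$. For $e=(u,v)$, let $X_e(h)=h_u-h_v$. For each $e\in M_i(y)$, fix a set $U_{i,y,e}$ of the form (2) that witnesses the upset. It has probability at most $1/2$, and it contains every $h$ with $Y_i(h)=y$.

For a reference vector $h'\in\Omega$, define
$$M'_i(y)=\{e\in M_i(y):h'\notin U_{i,y,e}\},\qquad A_e(h)=\mathbf 1[X_e(h)>X_e(h')].$$
Let $\bar A_e$ be the mean of $A_e$ under $\mu$, and put
$$\Delta(h')=\sum_i\mathbf E_h\sum_{e\in M'_i(Y_i(h))}\big(A_e(h)-\bar A_e\big).$$

Suppose $Y_i(h)=y$ and $e\in M'_i(y)$, and abbreviate $U=U_{i,y,e}$. Then $h\in U$ and $h'\notin U$, so $A_e(h)=1$. The corresponding summand is therefore $\Pr_{h''\sim\mu}[X_e(h'')\le X_e(h')]$.

Now draw $h'$ from $\mu$, independently of $h$ and $h''$. The expected contribution of each fixed edge $e\in M_i(y)$ is
$$\Pr[h'\notin U,\ X_e(h'')\le X_e(h')]\ \ge\ \tfrac12\Pr[h'\notin U,\ h''\notin U]\ \ge\ \tfrac18.$$
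The first inequality uses the symmetry between $h'$ and $h''$. Hence some $h'$ has $\Delta(h')\ge K/8$. Fix it.

Let $z=h-h'$, and let the *rank* of $u$ be $|\{w:z_w<z_u\}|$, written in binary with $L=\lceil\log_2n\rceil$ bits. Then $A_{(u,v)}(h)=1$ exactly when $u$ has greater rank than $v$.

We use the standard dyadic factorization of this relation. Define vectors $a_u,b_u$ with coordinates indexed by the binary strings $s$ of length less than $L$:
$$a_u(s)=L^{-1/2}\,\mathbf 1[\text{the rank of }u\text{ begins with }s1],$$
$$b_u(s)=L^{-1/2}\,\mathbf 1[\text{the rank of }u\text{ begins with }s0].$$
These vectors have norm at most $1$, and $\langle a_u,b_v\rangle=A_{(u,v)}(h)/L$.

Take half the Gram matrix of $a_1,\dots,a_n,b_1,\dots,b_n$, and raise its diagonal entries to $1$. The result is a $2n\times2n$ correlation matrix $G(h)$ with
$$G_{u,n+v}=A_{(u,v)}/(2L).$$
It is determined by the ranks, so $H(G)\le n\ln n$.

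Identify each edge $(u,v)$ with $\{u,n+v\}$. Each $M'_i(y)$ becomes a matching on $[2n]$, and $K'\le K$. Lemma 3.7 gives
$$\frac K{16L}\le\sqrt{\frac{K(L+2)\cdot9n\ln(2n)}{\alpha}}.$$
Thus $\alpha K\le2304\,L^2(L+2)\,n\ln(2n)$. ∎

#### 3.3.4 Upper Bound on Pseudo-Dimension

The three steps combine to give our main result.

**Theorem 3.9 (Pseudo-Dimension of Greedy Families).** Every $r$-bounded greedy family on $n$ objects has pseudo-dimension
$$O\big(rn\log^4n\,\log^2(rn)\big).$$
In particular, every $1$-bounded greedy family has pseudo-dimension $O(n\log^6n)$.

*Proof.* Consider the trees of any $N$ instances. By Lemmas 3.6 and 3.8, every $\alpha$-independent $\mu$ satisfies
$$\alpha F(\mu)=O\big(rn\log^4n\,\log(rnN)\big).$$
Lemma 3.5 then gives
$$\ln|\Omega|=O\big(rn\log^4n\,\log^2(rnN)\big).$$

Costs are determined by executions, so shattering the instances requires $N\ln2\le\ln|\Omega|$. This forces $N$ to be at most a fixed polynomial in $rn$. Hence $\log(rnN)=O(\log(rn))$, and the bound follows. ∎

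### 3.4 Application: The Motivating Scenarios Revisited

**Corollary 3.10.** The following families have pseudo-dimension $O(n\log^6n)$, for every cost determined by the instance and the sequence of selections:

1. A* without reopening, parameterized by its heuristic.
2. Greedy selection with a positive weight per element.
3. Deferred-acceptance auctions with a positive weight per bidder.

For each, $O(\epsilon^{-2}(n\log^6n+\ln(1/\delta)))$ samples suffice to learn $\epsilon$-optimal parameters with probability $1-\delta$. If A* may reopen a vertex until it has been expanded $r$ times, the pseudo-dimension is $\tilde O(rn)$.

*Proof.* For A*, the instance and the earlier expansions determine the open set and the labels. Use these as the candidates and offsets.

In the other two settings, the candidates are the eligible objects with positive gain or score, and the algorithm stops when there are none. Set $c_v=-\ln\mathrm{gain}(v)$ and $h_v=-\ln\theta_v$. Now apply Theorem 3.9 and Fact 3.2. ∎

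Permitted costs include path length, number of expansions, coverage, reconstruction error, and welfare, each scaled or truncated to $[0,1]$. Auction payments can depend directly on the weights and are not covered.

**Remark 3.11 (Comparison to [16]).** For A*, Sakaue and Oki prove $O(n^2\log n)$ in general, $O(n^2\log d)$ for maximum degree $d$, and $O(n\log(n\ell))$ for integer weights at most $\ell$. Corollary 3.10 restricts neither degrees nor weights. Their bounds also allow unlimited reopening, which is outside the scope of our theorem.

## 4 Lower Bounds

### 4.1 The Cost of Repeated Selections

The product $rn$ in Theorem 3.9 is necessary, whatever learning algorithm is used.

**Proposition 4.1.** Some $r$-bounded greedy family has pseudo-dimension at least $r(n-1)$. For $\epsilon,\delta<1/64$, learning an $\epsilon$-optimal vector for it with probability $1-\delta$ requires $\Omega(rn/\epsilon^2)$ samples.

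*Proof.* There is an instance $(v,j,\beta)$ for each $v<n$, $j\in[r]$, and $\beta\in\{0,1\}$. Its tree performs $j$ steps of binary search for $h_v-h_n$ in $[0,1]$. Each step is a selection between $v$ and $n$, so the tree is $r$-bounded. The cost is $1$ if the last outcome differs from $\beta$, and $0$ otherwise.

Every $h$ defines a binary classifier on the $r(n-1)$ pairs $(v,j)$, and every classifier arises from suitable binary expansions. The cost is the classification loss. The claims follow, the second from the agnostic lower bound for classes of VC dimension $r(n-1)$ [2, Theorem 5.2]. ∎

### 4.2 A Hard Example for A*

We next show that A* without reopening can store $\Omega(\log^2n)$ recoverable bits per vertex. As in lower bounds for neural networks [5], the bits are digits of real parameters. Here each vertex can be expanded only once, and one expansion will reveal one digit. We therefore store every digit twice, so that the leading digits of a parameter can be read from other vertices.

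#### 4.2.1 Reading a Digit

Fix integers $b\ge2$ and $S\ge1$, and a set of *data vertices* with heuristic values in $(0,1)$. A *program* is a sequence of $T\le S$ stages. Stage $t$ specifies:

- two indices $P,R\in\{0,\dots,t-1\}$;
- a data vertex $v$ used by no other stage;
- a step size $\eta\in(0,1/b]$;
- numbers $\gamma_0,\dots,\gamma_{b-1}\ge-1$, which are at most $1$ unless $t=T$.

Starting from $a_0=0$, stage $t$ computes
$$k_t=\left\lfloor\frac{h_v+a_R-a_P}{\eta}\right\rfloor,\qquad a_t=a_P+\gamma_{k_t}.$$
The data values are *valid* if, at every stage, the fraction is a non-integer in $(0,b)$. Set $W=2S+4$.

**Lemma 4.2.** Given finitely many programs, one can fix $S(3b+1)+2$ auxiliary vertices, together with their heuristic values, so that the following holds. Each program has an instance on which, for all valid data values, A* without reopening returns a path of length $3WT+a_T$.

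*Proof.* The start vertex is $z_0$. Stage $t$ has its own *ticks* $\tau_k$, *latches* $\ell_k$, and *exits* $\xi_k$, for $0\le k<b$, and an output vertex $z_t$. The last stage uses the goal as its output. Unused vertices are isolated.

Ticks and exits have heuristic value $0$. Latches, outputs, the start, and the goal have value $-\Lambda$, where $\Lambda$ exceeds every path length in all the instances. Whenever such vertices are open, they are selected before all others. (Adding $\Lambda$ to every entry gives an equivalent nonnegative heuristic that vanishes at the goal.)

Stage $t$ has the following edges, all of nonnegative weight.

| Edge | Weight |
|---|---|
| $z_P\to\tau_k$ | $3W(t-P)-2W+k\eta$ |
| $z_R\to v$ | $3W(t-R)-2W$ |
| $\tau_k\to\ell_k$ | $0$ |
| $v\to\ell_k$ | $W$ |
| $\ell_k\to\xi_k$ | $W-2k\eta$ |
| $\xi_k\to z_t$ | $W+k\eta+\gamma_k$ |

We show by induction that $z_t$ is selected with label $3Wt+a_t$, before any vertex of a later stage. This holds for $z_0$.

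Suppose $z_{t-1}$ has just been expanded. Any open vertices left from earlier stages are exits. They point only to closed outputs and can be ignored. The ticks and the data vertex of stage $t$ are open, with respective scores
$$3Wt-2W+a_P+k\eta\qquad\text{and}\qquad3Wt-2W+a_R+h_v.$$
An exit $\xi_k$ receives the score
$$3Wt-W+a_P-k\eta\qquad\text{or}\qquad3Wt+a_R-2k\eta,$$
according to whether its latch is first opened by $\tau_k$ or by $v$. Call the exit *early* in the first case and *late* in the second.

We have $|a_P|,|a_R|\le S$, $k\eta<1$, and $W=2S+4$. So the ticks and $v$ have smaller scores than all exits of this stage. Likewise, early exits have smaller scores than late exits, and than the ticks and data vertices of later stages.

The execution is now forced. Ticks $\tau_0,\dots,\tau_{k_t}$ precede $v$, and each causes its latch to be expanded immediately. Then $v$ opens the remaining latches, which are also expanded immediately. The later ticks find their latches closed and have no effect.

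Thus the early exits are exactly $\xi_0,\dots,\xi_{k_t}$, and $\xi_{k_t}$ has the least score. Its expansion opens $z_t$ with label $3Wt+a_P+\gamma_{k_t}$, and $z_t$ is selected at once. This completes the induction. The length of the returned path is the label of the goal. ∎

#### 4.2.2 Storing Digits on a Hypercube

**Theorem 4.3 (Pseudo-Dimension of A\* without Reopening).** When the cost is the length of the returned path, truncated at $1$, A* without reopening has pseudo-dimension $\Omega(n\log^2n)$.

*Proof.* Let $d=\lfloor\frac13\log_2n\rfloor$, $b=2^d$, and $S=2^{d-1}$. For large $n$, Lemma 4.2 needs at most $n/2$ auxiliary vertices. Arrange the data vertices into $\lfloor n/2^{d+1}\rfloor$ copies of the hypercube $\{0,1\}^d$. Write $v^{(j)}$ for the neighbor of $v$ in direction $j$.

Assign an arbitrary digit in $\{0,\dots,b-1\}$ to every hypercube edge. Let $s(v,j)=s(v^{(j)},j)$ be the digit on the edge at $v$ in direction $j$, and set
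$$h_v=\sum_{j=1}^ds(v,j)\,b^{-j}+\tfrac12b^{-d}.$$

We define a procedure $\mathrm{Read}(v,j,P)$ that appends stages to a program. The stages do not depend on the digits.

1. Set $R:=P$.
2. For $i=1,\dots,j-1$, set $R:=\mathrm{Read}(v^{(i)},i,R)$.
3. Append a stage with indices $P,R$, data vertex $v$, step size $\eta=b^{-j}$, and $\gamma_k=-k\eta$. Return its index.

By induction on $j$, this call uses each vertex that agrees with $v$ in coordinates $j,\dots,d$ exactly once, and no others. Indeed, the $i$th recursive call uses the vertices whose last disagreement with $v$ is in coordinate $i$, and step 3 uses $v$. The call therefore appends $2^{j-1}\le S$ stages with distinct data vertices.

Also by induction, the returned stage $t$ is valid and satisfies
$$k_t=s(v,j),\qquad a_t=a_P-s(v,j)b^{-j}.$$
To check this, note that step 2 gives $a_R-a_P=-\sum_{i<j}s(v,i)b^{-i}$. Hence $b^j(h_v+a_R-a_P)$ lies strictly between $s(v,j)$ and $s(v,j)+1$.

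For each hypercube edge $\{v,v^{(j)}\}$ and each bit position $q\in[d]$, take the program generated by $\mathrm{Read}(v,j,0)$. Let $T$ be its number of stages, and let $C=3WS$. In the last stage, replace $\gamma_k$ by
$$C\big(1+\mathrm{bit}_q(k)\big)-3WT\ \ge0.$$
By Lemma 4.2, A* returns a path of length $C(1+\mathrm{bit}_q(s(v,j)))$. After dividing all weights and heuristic values by $2C$, the cost is $1/2$ or $1$ according to this bit.

The bits can be chosen independently, so these instances are shattered. Their number is
$$\lfloor n/2^{d+1}\rfloor\cdot d2^{d-1}\cdot d\ \ge\ nd^2/8.\qquad∎$$

**Remark 4.4 (Why Counting Hyperplanes Is Not Enough).** Apply Lemma 4.2 with $b=2$ and $S=\lfloor(n-2)/8\rfloor$. Give all data vertices a common value $\lambda\in(0,1)$ that is an odd multiple of $2^{-S-1}$. At stage $t$, take $P=t-1$, $R=0$, $\eta=2^{-t}$, and $\gamma_k=k\eta$. Then $k_t$ is the $t$th bit of $\lambda$.

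One instance therefore has $2^{\Omega(n)}$ different executions along a single line of heuristics. Exponentially many hyperplanes are needed to separate them. Any bound of the form $n\log(\text{number of hyperplanes})$ is thus at least quadratic.

## 5 Conclusions and Future Directions

The sample complexity of learning per-object priorities is controlled, up to logarithmic factors, by the number of objects and the number of times each can be selected. The complexity of the rule that updates the scores does not enter. For A* without reopening, the pseudo-dimension lies between $\Omega(n\log^2n)$ and $O(n\log^6n)$.

Several questions remain.

1. What is the exact power of the logarithm? Is $O(n\log^2n)$ valid for every $1$-bounded greedy family?
2. What happens when a score involves several priorities, as when a greedy matching algorithm scores an edge using both endpoints? The analogous codes then make more than two queries.
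3. Is there a similar bound when each object has a learned vector, and its priority is the inner product of that vector with features of the instance?
4. Our bounds concern samples only. For which greedy families can near-optimal priorities also be found efficiently?
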